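# Existence and Size of Error Nodes in Discrete AMP Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an error node must store if a discrete AMP chain graph is to be read as a system of causal mechanisms with correlated errors. Specifically, we show that the answer depends on the biflags of the graph. With no biflag, it suffices that each error stores the mechanism of its own node. With a two-parent biflag, some Markovian distributions cannot be explained by errors of any size. In all the remaining graphs errors always exist, but a node with at most $N$ states and binary parents may need an error with $2^{\Omega(N)}$ states. This last result follows from a fact about latent class models: The smallest common refinement of two decompositions of a distribution into $N$ classes has $2^{\Theta(N)}$ classes in the worst case.

## 1 Introduction

A chain graph (CG) combines directed and undirected edges without forming semidirected cycles. One attraction of the Andersson-Madigan-Perlman (AMP) interpretation of CGs is that every regular Gaussian distribution in the model comes from linear equations with correlated errors [2, Section 5]. The directed edges specify the equations, and the undirected edges specify a Markov network for the errors. Peña made the errors explicit in his error AMP (EAMP) CGs [13], and then carried them over to discrete variables [14]. His discrete errors are binary, and indicate whether a mechanism has failed. He showed that they do not account for all the distributions that factorize according to $A\to B-C$, and left the repair open.

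In this paper, we let the errors have any number of states and ask how many they need. One may expect that it is enough for the error of a node to list the response of that node to each state of its parents, as in a Bayesian network. We show that the answer is governed by the two kinds of biflag defined in [2].

| Biflags in the CG | Errors that explain every strictly positive Markovian distribution |
|---|---|
| None | The response functions suffice (Theorem 2) |
| Only one-parent biflags | They exist, but may have to be exponentially large (Theorems 1 and 3) |
| Some two-parent biflag | They need not exist, even for binary variables (Theorem 1) |

The exponential cost already appears when the undirected edges form a star, although the factorization and the inference algorithm in [14] are then polynomial. We first fix the terminology.

## 2 Preliminaries

Throughout, $G$ is an AMP CG over a set $V$ of random variables, each with a finite number of states that is at least two. We write $\#X$ for the number of states of $X$, and use lowercase letters for states. Given $D\subseteq V$, the sets $Pa(D)$ and $Ne(D)$ contain the nodes outside $D$ that have, respectively, a directed edge into $D$ and an undirected edge to $D$. Deleting the directed edges splits $G$ into its connectivity components, or simply components. The subgraph induced by a component $C$ is $G_C$.

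A strictly positive distribution $p$ is Markovian wrt $G$ iff the following conditions hold ([2, Theorem 2], as reformulated in Lemma 1 and Theorem 2 of the addendum to [14]):

- M1: $p=\prod_C p(C\mid Pa(C))$, where $C$ ranges over the components.
- M2: $p(C\mid w)$ is Markovian wrt $G_C$, for every component $C$ and state $w$ of $Pa(C)$.
- M3: $p(D\mid Pa(C))=p(D\mid Pa(D))$, for every component $C$ and $D\subseteq C$.

A distribution that factorizes over the complete sets of an undirected graph is Markovian wrt it. The converse holds under strict positivity [10, Proposition 3.8 and Theorem 3.9].

Let $X_1-\dots-X_k$ be a chordless undirected path in $G$.

- It forms a *one-parent biflag* with $A$ if $k\ge3$ and the children of $A$ on the path are exactly $X_2,\dots,X_{k-1}$.
- It forms a *two-parent biflag* with $A$ and $A'$ if $k\ge2$, the children of $A$ on the path are exactly $X_1,\dots,X_{k-1}$, and those of $A'$ are exactly $X_2,\dots,X_k$. The nodes $A$ and $A'$ may be adjacent.

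An AMP CG is Markov equivalent to some CG under the Lauritzen-Wermuth-Frydenberg (LWF) interpretation iff it has no biflag [2, Theorem 6].

## 3 Error Models

The EAMP CG of $G$ has an error node $E_X$ and an edge $E_X\to X$ for each $X\in V$. It keeps the directed edges of $G$, and it has $E_X-E_Y$ in place of each edge $X-Y$.

An *error model* of $p$ consists of finite state spaces for the errors, a distribution $q(E)$ that is Markovian wrt the undirected graph on the errors, and mechanisms $q(X\mid Pa(X),E_X)$ such that

$$p(v)=\sum_e q(e)\prod_{X\in V}q(x\mid pa(X),e_X).\tag{1}$$

This is the marginal of Equation 5 in [14], without the restrictions imposed there on the errors and the mechanisms. Our negative results hold for all error models. Our positive results yield strictly positive $q(E)$ and deterministic mechanisms.

The errors of different components are independent. Hence, Equation 1 is a product of conditional distributions, one per component, taken along an acyclic order. For a strictly positive Markovian $p$, it is therefore equivalent to

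$$p(c\mid w)=\sum_{e_C}q(e_C)\prod_{X\in C}q(x\mid pa(X),e_X)\tag{2}$$

for every component $C$ and state $w$ of $Pa(C)$, where $pa(X)$ is read from $w$.

A *response function* of $X$ is a map $f_X$ from the states of $Pa(X)$ to the states of $X$ [3]. Let $\omega(X)$ be the number of such maps. We also write $f_X(w)$ when $w$ is a state of a superset of $Pa(X)$. An error model is *canonical* if every $E_X$ ranges over the response functions of $X$ and $X=E_X(Pa(X))$.

## 4 Existence

Fix a component $C$. A *region* is either $C$ itself or, for some $A\in Pa(C)$, the node set of a connected component of the subgraph induced by the children of $A$ in $C$. Two regions *touch* if they intersect or are joined by an edge. The *core* $T^\circ$ of a region $T$ consists of its nodes that lie in no region strictly inside $T$. Let $P_T$ be the set of nodes that are parents of every node in $T$.

**Lemma 1.** *Assume that $G$ has no two-parent biflag. Then, of any two regions that touch, one contains the other. Moreover, the cores partition $C$, and for every region $T$:*

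1. *Every node in $T^\circ$ has parent set $P_T$.*
2. *Every node in $Ne(T)$ lies in the core of a region that strictly contains $T$, and has all its parents in $P_T$.*

*Proof.* Suppose that $S$ and $T$ touch and neither contains the other. Then, neither is $C$, and so they are due to some parents $A$ and $A'$. Take a shortest path $X_1-\dots-X_k$ within $S\cup T$ from $S\setminus T$ to $T\setminus S$. It is chordless, and its inner nodes are in $S\cap T$. The node $X_1$ is adjacent to $T$ but outside it, and so it is not a child of $A'$. Likewise, $X_k$ is not a child of $A$. This is a two-parent biflag, a contradiction.

The regions that contain a given node are thus totally ordered by inclusion, and the node is in the core of only the smallest one. If $A\to X$ with $X\in T^\circ$, then the region of $A$ that contains $X$ is not strictly inside $T$. So, it contains $T$, which proves item 1.

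Finally, let $Y\in Ne(T)$, and let $S$ be the region with $Y\in S^\circ$. Then, $S$ touches $T$ and is not contained in it. So, $S\supsetneq T$ and $Pa(Y)=P_S\subseteq P_T$. ∎

**Lemma 2.** *Assume that $G$ has no two-parent biflag, and let $p$ be strictly positive and Markovian wrt $G$. Then, there is a strictly positive distribution $\pi$ over the tuples $(f_X)_{X\in C}$ of response functions under which $(f_X(w))_{X\in C}$ has distribution $p(C\mid w)$, for every state $w$ of $Pa(C)$.*

*Proof.* Sort the regions by non-increasing size. By Lemma 1, the union of the cores that precede $T^\circ$ contains $Ne(T)$ and is disjoint from $T$. Then, the chain rule and M2 imply that

$$p(C\mid w)=\prod_T p(T^\circ\mid Ne(T),w).\tag{3}$$

Since $Pa(T^\circ\cup Ne(T))\subseteq P_T$, M3 implies that the factor of $T$ depends on $w$ only through the state $u$ of $P_T$. Now, run the following procedure, with fresh randomness in each draw.

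> 1  For each region $T$, in the order above
>
> 2    For each state $u$ of $P_T$
>
> 3      Draw $f_{T^\circ}(u)$ from $p(T^\circ\mid Ne(T)=f_{Ne(T)}(u),\,u)$

By item 2 of Lemma 1, the value $f_{Ne(T)}(u)$ is well defined and already drawn. By item 1, every entry of every response function is drawn exactly once. The output has distribution

$$\pi(f)=\prod_T\prod_u p\big(f_{T^\circ}(u)\mid f_{Ne(T)}(u),u\big)>0.\tag{4}$$

For a fixed $w$, the draws whose $u$ agrees with $w$ depend only on one another, and they sample from Equation 3. ∎

**Theorem 1.** *Fix $G$ and the state spaces of its nodes. Every strictly positive distribution that is Markovian wrt $G$ has an error model iff $G$ has no two-parent biflag. In that case, one can take $q(E)$ strictly positive, the mechanisms deterministic, and $\#E_X=\prod_{Y\in C}\omega(Y)$, where $C$ is the component of $X$.*

*Proof.* We begin with the if part. The distribution $\pi$ need not be Markovian wrt $G_C$, and so we let every error $E_X$ with $X\in C$ hold a whole tuple of response functions. The mechanism of $X$ applies the $X$-th entry of $E_X$ to $Pa(X)$.

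Choose a rooted spanning tree of $G_C$, and draw the error at the root from some distribution $\nu$. Each other error copies its predecessor in the tree with probability $1-\epsilon$, and is drawn uniformly otherwise. Then, $q(E_C)$ factorizes over the tree, and so it is Markovian wrt $G_C$.

The tuple of response functions that the nodes actually apply has distribution $\Phi_\epsilon\nu$. Here, $\Phi_\epsilon$ is a linear map that preserves total mass and tends to the identity as $\epsilon\to0$. Since $\pi>0$, the vector $\nu=\Phi_\epsilon^{-1}\pi$ is a strictly positive distribution for small $\epsilon>0$. With this choice $q(E_C)>0$, and Lemma 2 gives Equation 2.

For the only if part, we place a noisy Popescu-Rohrlich box [16] on a two-parent biflag. Map the states of each node onto $\{0,1\}$. We first generate these bits, and then draw each node uniformly among its states with the generated bit. The bit of $X_1$ and those of all the nodes off the path are independent and fair. The others are

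$$x_i=x_{i-1}\oplus\eta_i\quad(1<i<k),\qquad x_k=x_{k-1}\oplus aa'\oplus\eta_k,$$

where the $\eta_i$ are independent and equal 1 with probability $1/(4k)$.

The resulting $p$ is strictly positive and satisfies M1 and M2. For M3, only the sets $D$ with $A\notin Pa(D)$ or $A'\notin Pa(D)$ need checking. Such a set contains at most one node of the path, whose bit is fair whatever $a$ and $a'$ are. So, $p$ is Markovian wrt $G$. Moreover, $x_1\oplus x_k=aa'$ holds with probability greater than $3/4$ given any state of the parents of the component.

Suppose that $p$ has an error model. Fix one state of $A$ and of $A'$ for each value of their bits, and fix the other parents of the component. By Equation 2, the distribution of $(x_1,x_k)$ given $(a,a')$ is a mixture of deterministic rules $x_1=g(a)$, $x_k=g'(a')$, with weights that do not depend on $(a,a')$. The four equations $g(a)\oplus g'(a')=aa'$ add up to $0=1$, and so each rule satisfies at most three of them. The average of the four probabilities is thus at most $3/4$, which is the CHSH inequality [4]. This is a contradiction. ∎

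## 5 Canonical Errors

In the construction above, each error stores the mechanisms of its entire component. This can be avoided when there is no biflag of either kind.

**Theorem 2.** *If $G$ has no biflag, then every strictly positive distribution that is Markovian wrt $G$ has a canonical error model with $q(E)$ strictly positive.*

*Proof.* First, $Ne(T)$ is complete for every region $T$. This is trivial for $T=C$. Otherwise, $T$ is due to some parent $A$, and no node in $Ne(T)$ is a child of $A$. If two such nodes were non-adjacent, then a shortest path between them through $T$ would form a one-parent biflag with $A$.

By Lemma 2, it suffices to show that $\pi$ factorizes over the complete sets of $G_C$. Fix $T$ and $u$, and extend $u$ to a state $w$ of $Pa(C)$. By M2, $p(C\mid w)$ is a product of potentials over complete sets. Then, $p(T\mid Ne(T),w)$ is the product of the potentials whose domains meet $T$, divided by a function of the complete set $Ne(T)$.

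To obtain $p(T^\circ\mid Ne(T),u)$, we sum out the maximal regions $S$ strictly inside $T$. These do not touch one another, by Lemma 1. So, summing out $S$ replaces the potentials whose domains meet $S$ with a function of the complete set $Ne(S)$, and it does not affect the other sums.

Therefore, $p(T^\circ\mid Ne(T),u)$ is a product of functions of complete subsets of $T^\circ\cup Ne(T)$. Substituting these products in Equation 4 gives the factorization of $\pi$. ∎

In particular, canonical errors suffice for the CG $A\to B-C$, on which binary errors fail [14].

## 6 Size

The smallest one-parent biflag is $L-B-R$ with $A\to B$. We study it first, and then transfer the result to every CG with a one-parent biflag.

### 6.1 Common Refinements

A *double mixture* is a conditional distribution $p(L,B,R\mid A)$ with $A$ binary, such that $L$ and $R$ are independent given $A$ and $B$, and $p(L,R\mid A)$ does not depend on $A$. In other words, it is a pair of latent class decompositions of the same distribution $p(L,R)$, whose classes are the states of $B$. A *refinement of size $K$* is a representation

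$$p(l,b,r\mid a)=\sum_{e=1}^K q(e)\,q(b\mid a,e)\,\alpha_e(l)\,\beta_e(r)\tag{5}$$

in which all the factors are probability distributions. Terms with $q(e)=0$ can be dropped. For each remaining $e$ and each $a$, some $b$ has $q(b\mid a,e)>0$. Hence:

$(*)$ The support of $\alpha_e(l)\beta_e(r)$ lies within the support of one class of each decomposition.

We bound $K$ from below with Razborov's rank method [17], applied to pattern matrices [20] as in [15, 18]. The next lemma supplies the polynomials that the method needs. It is a degree lower bound for a counting principle on an expander, in the spirit of [1].

**Lemma 3.** *Let $t$ be a power of two, $n=34t$ and $m=289t$. There are functions $d_1,\dots,d_n$ on $\{-1,1\}^m$, each a signed sum of 17 distinct variables, with $\sum_v d_v=0$. Moreover, there are multilinear polynomials $F,F_1,\dots,F_n$ such that*

1. *the coefficient of $z_1\cdots z_m$ in $F$ is 1,*
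2. *each $F_v$ has degree at most $m-t/2$, and*
3. *$F(z)=F_v(z)$ whenever $d_v(z)<0$.*

*Proof.* There is a 17-regular graph with $n$ vertices, and thus $m$ edges, whose second largest adjacency eigenvalue is at most $2\sqrt{16}=8$. It is obtained from $K_{17,17}$ by repeated 2-lifts [12, Theorem 5.5 and its proof]. Let $i(U)$ be the number of edges inside a vertex set $U$. Splitting the indicator of $U$ into its constant part and the orthogonal remainder gives

$$2i(U)\le 8|U|+9|U|^2/n\le 8.5\,|U|\qquad\text{if }|U|\le t.\tag{6}$$

Orient the edges arbitrarily, and give each edge $j$ a variable $z_j$. Let $d_v$ be the sum of the variables on the edges leaving $v$, minus the sum of those on the edges entering $v$. Then, $\sum_v d_v=0$.

In the cube of the 17 variables at $v$, the set $\{d_v>0\}$ is a Hamming ball of radius 8. A multilinear polynomial of degree at most 8 is determined by its values on this ball, because the linear system is triangular in 0/1 coordinates with origin at the centre. So, the mean of such a polynomial over the cube is a fixed linear combination of these values.

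That is, there is a real function $\mu_v$ of these 17 variables that vanishes where $d_v<0$, and such that $\mu_v g$ and $g$ have the same mean for every $g$ of degree at most 8. Taking $g$ to be each monomial in turn shows that $h_v=\mu_v-1$ has only monomials of degree at least 9.

Let $h_U=\prod_{v\in U}h_v$, reduced by $z_j^2=1$. A variable can cancel only if its edge lies inside $U$. By Equation 6, for $|U|\le t$ every monomial of $h_U$ has degree at least $9|U|-2i(U)\ge|U|/2$. Define

$$F=z_1\cdots z_m\sum_{|U|\le t}h_U,\qquad F_v=z_1\cdots z_m\sum_{|U|=t,\ v\notin U}h_U.$$

Multiplication by $z_1\cdots z_m$ replaces each monomial with its complement. This gives item 2. It also gives item 1, because only $h_\emptyset=1$ has a constant term.

Finally, if $d_v(z)<0$ then $h_v(z)=-1$. So, the terms $h_U$ and $h_{U\cup\{v\}}$ cancel for all $U$ with $v\notin U$ and $|U|<t$, which gives item 3. ∎

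**Lemma 4.** *There is a constant $c>0$ such that, for all large $N$, some double mixture has the following properties.*

1. *$L$ and $R$ consist of $N$ bits each, and $p(L,R)$ is strictly positive.*
2. *$B$ has $N$ states, all with positive probability for both states of $A$.*
3. *The $2N$ bits are mutually independent given $A$ and $B$.*
4. *Every refinement has size at least $2^{cN}$.*

*Proof.* Let $\lambda=2^{580}$, and let $t$ be the largest power of two with $1+34t(2\lambda)^{17}\le N$. Then, $t\ge cN$ for an absolute constant $c>0$. Apply Lemma 3, and note that $m\lambda\le N$.

For each $j\le m$, reserve $\lambda$ bits of $L$ and read them as a vector $l_j\in\{-1,1\}^\lambda$. Reserve also 580 bits of $R$ and read them as an index $r_j\in\{1,\dots,\lambda\}$. The unreserved bits are uniform and independent of everything else, and so we sum them out. Set $z_j=l_j[r_j]$. Since $\sum_v d_v=0$,

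$$n+\sum_v\max(d_v-1,0)=\sum_v\max(1-d_v,0).\tag{7}$$

Let $p(L,R)$ be proportional to this strictly positive function.

Prescribing $r_j$ and $z_j$ for the 17 variables in $d_v$ fixes some bits and leaves the others free, i.e. it defines a subcube. These $(2\lambda)^{17}$ subcubes partition the state space, and $d_v$ is constant on each. So, each side of Equation 7 writes $p(L,R)$ as a mixture of at most $N$ uniform distributions on subcubes.

Use the left side for $A=0$ and the right side for $A=1$. Discard the classes of weight zero, and split classes into identical copies until each side has exactly $N$. This gives items 1 to 3.

Consider a refinement of size $K$. Some class of the left side is uniform on the whole space. By Equation 5 for this class, there are numbers $\gamma_e$ such that

$$\sum_e\gamma_e\,\alpha_e(l)\beta_e(r)=1\qquad\text{for all }l,r.\tag{8}$$

Each $d_v$ takes only odd values, and so every class of the right side is supported within some set $\{d_v<0\}$. By $(*)$, each $\alpha_e\beta_e$ is supported within some set $\{d_{v(e)}<0\}$.

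View $F$ and $F_v$ as matrices with rows $l$ and columns $r$. Multiplying Equation 8 entrywise by $F$ and using item 3 of Lemma 3 gives

$$F=\sum_e\gamma_e\,\mathrm{diag}(\alpha_e)\,F_{v(e)}\,\mathrm{diag}(\beta_e).$$

Therefore, $\mathrm{rank}\,F\le K\max_v\mathrm{rank}\,F_v$.

It remains to estimate the ranks. Let $\Gamma$ be the $2^\lambda\times\lambda$ matrix whose rows are all the sign vectors, and let $J$ be the all-ones matrix of the same shape. Then, $\Gamma^\top\Gamma=2^\lambda I$ and $\Gamma^\top J=0$. The matrix of a monomial is a Kronecker product with a factor $\Gamma$ for each variable present and a factor $J$ for each variable absent.

Left multiplication by $(\Gamma^\top)^{\otimes m}$ thus annihilates every monomial except $z_1\cdots z_m$, and it maps $F$ to $2^{\lambda m}I$. So, $\mathrm{rank}\,F=\lambda^m$. On the other hand, $F_v$ has at most $2^m$ monomials, each of rank at most $\lambda^{m-t/2}$. Consequently,

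$$K\ge\lambda^{t/2}/2^m=2^{290t-289t}=2^t\ge2^{cN}.\qquad∎$$

The exponent has the right order, however large $L$ and $R$ are. The argument below resembles the use of polyhedral cones to relate equivalent weighted automata [21].

**Lemma 5.** *Every double mixture with $\#B=N$ has a refinement of size at most $N^24^N$.*

*Proof.* Define $p(R\mid a,b)$ arbitrarily for the classes of probability zero. Consider the cone of non-negative vectors $\rho=(\rho_{ab})\in\mathbb R^{2N}$ such that

$$\sum_b\rho_{0b}\,p(r\mid 0,b)=\sum_b\rho_{1b}\,p(r\mid 1,b)\qquad\text{for all }r.$$

It is the intersection of an orthant with a subspace. So, its extreme rays are determined by their supports, and there are at most $4^N$ of them. For each $l$, the vector $(p(l,b\mid a))_{a,b}$ lies in the cone. Write it as $\sum_\rho s_\rho(l)\rho$, where $\rho$ ranges over generators of the extreme rays and $s_\rho(l)\ge0$.

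For each $\rho$ and $r$, the two vectors $(\rho_{ab}\,p(r\mid a,b))_b$ with $a=0,1$ have the same total. So, they are the margins of a non-negative table $\tau_{\rho,r}(b_0,b_1)$. Let $e=(\rho,b_0,b_1)$, give $(l,e,r)$ probability $s_\rho(l)\tau_{\rho,r}(b_0,b_1)$, and set $B=b_A$. Then, $L$ and $R$ are independent given $e$, and summing out $e$ gives $p(l,b\mid a)\,p(r\mid a,b)$. ∎

The constant $c$ in Lemma 4 is tiny. However, a superpolynomial gap appears at moderate sizes too. In the next example, which rests on the equality of row rank and column rank, $B$ fits in $2n$ bits whereas a refinement needs more than $n^2-4$ bits.

**Example.** Let $n\ge2$, and let $B=(u,s)$ be uniform over the pairs of vectors in $\mathbb F_2^n$ with $u\ne0$. Given $A$ and $B$, let $L$ and $R$ be independent uniform $n\times n$ matrices over $\mathbb F_2$, subject to $Lu=Ru=s$ if $A=0$ and to $L^\top u=R^\top u=s$ if $A=1$. Let $\kappa$ be the nullity of $l+r$. For both states of $A$,

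$$p(l,r\mid a)=\frac{2^\kappa-1}{2^n-1}\,2^{n-2n^2},$$

and so this is a double mixture. We show that every refinement has size $K>2^{n^2-4}$.

Let $\theta(j)=\prod_{i=1}^j(1-2^i)$. For a $d\times d$ matrix $Z$ over $\mathbb F_2$ with nullity $j$, it is known [11] that

$$\sum_{Y\text{ invertible}}(-1)^{\mathrm{tr}(YZ)}=(-1)^d\,2^{d(d-1)/2}\,\theta(j).\tag{9}$$

In particular, $\theta$ of the nullity sums to zero over all the $n\times n$ matrices. Since $(2^\kappa-1)\theta(\kappa-1)=-\theta(\kappa)$ for $\kappa\ge1$, the expectation of $\theta(\kappa-1)$ under $p$ is $2^n/(2^n-1)$ times the fraction of invertible matrices. This exceeds $1/4$.

By $(*)$, $\alpha_e$ and $\beta_e$ are supported in a common affine space $\{X:Xu=s,\ X^\top u'=s'\}$. A translation and a change of bases identify this space with the $(n-1)\times(n-1)$ matrices, among which $l+r$ has nullity $\kappa-1$. By Equation 9, the Cauchy-Schwarz inequality and Parseval's identity, the expectation of $\theta(\kappa-1)$ given $e$ is at most $2^{n(n-1)/2}\|\alpha_e\|_2\|\beta_e\|_2$. Moreover,

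$$\|\alpha_e\|_2^2\|\beta_e\|_2^2\le\max_{l,r}\alpha_e(l)\beta_e(r)\le2^{n-2n^2}/q(e).$$

Averaging over $e$ gives $1/4<2^{-n^2/2}\sum_e\sqrt{q(e)}\le2^{-n^2/2}\sqrt K$, as claimed.

### 6.2 AMP CGs with One-Parent Biflags

Below, $c$ is the constant in Lemma 4 and $N$ is large.

**Theorem 3.** *Let $X_1-\dots-X_k$ form a one-parent biflag with $A$ in $G$. Let $C$ be the component of the path, and let $S=C\setminus\{X_1,X_k\}$. Give $2^N$ states to $X_1$ and $X_k$, $N$ states to the inner nodes of the path, and two states to all the other nodes. Then, there is a strictly positive distribution that is Markovian wrt $G$ and all of whose error models satisfy*

$$\prod_{X\in S}\#E_X\ge2^{cN}.$$

*Proof.* Take the double mixture in Lemma 4. Given $A=a$, the sequence $X_1=L$, $X_2=\dots=X_{k-1}=B$, $X_k=R$ is a Markov chain whose single-node marginals are strictly positive.

Perturb the chain as follows: At each transition, independently with probability $\epsilon$, draw the next node afresh from its marginal given $a$. Let $A$ and all the other nodes off the path be independent and uniform. Call the result $p_\epsilon$. For $\epsilon>0$, it is strictly positive and satisfies M1 and M2. Moreover, with $\delta=(1-\epsilon)^{k-1}$,

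$$p_\epsilon(X_1,X_k\mid a)=\delta\,p(L,R)+(1-\delta)\,p(L)p(R),$$

which does not depend on $a$. A set $D\subseteq C$ with $A\notin Pa(D)$ contains no inner node of the path, and so M3 holds too.

Consider an error model of $p_\epsilon$. Since $X_1$ and $X_k$ are not adjacent, their errors are independent given $E_S$. Neither of their mechanisms depends on $A$. In Equation 2, fix the parents of $C$ other than $A$, and sum out all the nodes but $X_1$, $X_2$ and $X_k$. This writes $p_\epsilon(X_1,X_2,X_k\mid A)$ in the form of Equation 5, with $e$ ranging over the states of $E_S$.

The arrays of that form with $K<2^{cN}$ make up a compact set, because they are a continuous image of a product of simplices. By Lemma 4, this set does not contain the array for $\epsilon=0$. Then, it does not contain the array for any sufficiently small $\epsilon>0$ either. ∎

By the same compactness argument, the bound holds for all the Markovian distributions in a neighbourhood of $p_\epsilon$.

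The bound is also tight. The parents of $C$ are binary, and so $\omega(X)=2^{O(N)}$ for all $X\in C$ when $G$ is fixed. If $G$ has no two-parent biflag, then Theorem 1 provides errors with $2^{O(N)}$ states for $C$. On these state spaces, copying all the mechanisms of the component into every error is thus optimal in the worst case, up to a constant factor in the total number of bits.

**Corollary 1.** *The following statements are equivalent.*

1. *For all state spaces, every strictly positive distribution that is Markovian wrt $G$ has a canonical error model.*
2. *$G$ has no biflag.*
3. *$G$ is Markov equivalent to some LWF CG.*

*Proof.* Statements 2 and 3 are equivalent by [2, Theorem 6], and 2 implies 1 by Theorem 2. A two-parent biflag contradicts 1 by Theorem 1. A one-parent biflag contradicts 1 by Theorem 3, because there $\prod_{X\in S}\omega(X)$ is polynomial in $N$. ∎

The end nodes in Theorem 3 have many states. The next result shows that the errors may be exponential even in the size of the whole factorization.

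**Corollary 2.** *Let $G$ have the edges $A\to B$ and $B-Y_i$ for $1\le i\le2N$, where $B$ has $N$ states and the other nodes are binary. Every strictly positive distribution that is Markovian wrt $G$ has a factorization with $O(N^2)$ entries, and an error model with $\#E_B\le N^24^N$. For some such distribution, every error model has $\#E_B\ge2^{cN}$.*

*Proof.* The factorization is $p(A)\,p(B\mid A)\prod_i p(Y_i\mid A,B)$, and the upper bound follows from Theorem 1.

For the lower bound, let $A$ be uniform and let the $Y_i$ be the bits in Lemma 4, each flipped independently with probability $\epsilon$. This keeps them independent given $A$ and $B$, and it keeps their joint distribution free of $A$. So, the result is strictly positive and Markovian wrt $G$. In an error model, the errors of the $Y_i$ are independent given $E_B$, which yields a refinement of size $\#E_B$. The compactness argument above completes the proof. ∎

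## 7 Discussion

We have classified AMP CGs by the errors that their discrete distributions require, and we have seen that the two kinds of biflag play different roles. Two-parent biflags can rule out errors altogether, whereas one-parent biflags can force an error to store far more than the mechanism of its node. For instance, the CG in Figure 1 of [14] is of the intermediate type, because its only biflag is the path $C-D-I$ with the parent $B$. Neither obstruction is visible in the Gaussian case [2], or at the level of independence models, where a CG and its EAMP CG always agree [13].

That Bell inequalities constrain causal models with latent variables is well known [6, 22], and it is the idea behind the only if part of Theorem 1. When the components are complete, an error model amounts to a Bayesian network with one latent variable per component. Theorem 1 is then close to the result of Evans [7] that such a network induces no non-trivial inequality constraint iff it is equivalent to a network without latent variables. Our theorem also covers incomplete components, where M2 adds non-linear constraints and the errors must form a Markov network.

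Upper bounds on the number of states of latent variables in such networks are given in [19]. We know of no earlier result like Theorem 3, or like Lemma 4 on common refinements. Subtracting a constant from a sum of rectangles, as Equation 7 does, recalls the $\epsilon$-sensitive computations of Hrubeš [9], and a lower bound on $K$ is akin to a lower bound on non-negative rank [8]. The difference is that $p(L,R)$ has non-negative rank at most $N$ here, and the cost arises only from explaining two small decompositions at once. Drton [5] used the same four-node CG to show that discrete AMP models can be singular.

Our results have two limitations. First, we have asked when a Markovian distribution has an error model. The converse fails, since unrestricted errors can also generate distributions that violate M2. Second, the lower bounds in Section 6 concern exact representation. They hold on open subsets of the model, but we have not bounded the size of those subsets. Whether a superpolynomial number of states is still needed when a fixed total variation error is allowed remains open.
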